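# A short analysis of the Fourier-based algorithm for quadratic constrained periodic optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moretti, Zaccarian and Blanchini solve bandlimited linear quadratic periodic control problems by imposing the constraints, tightened by a factor α < 1, on an adaptively bisected time grid. We give a short, self-contained proof of their main result: the algorithm terminates if its iterates exist and are bounded, its output is feasible at all times, and the costs of terminated runs tend to the bandlimited optimum as α → 1. Convergence follows from one convex combination on the final grid, with no auxiliary semi-infinite problems. Termination follows from the spacing of the inserted samples. The same steps prove that the computable lower bound on the optimal cost also converges, and give explicit bounds on the optimality gap and on the number of samples.

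**Keywords** Fourier series, periodic optimal control, convex optimisation, semi-infinite programming, adaptive discretisation

## 1 Introduction

Fourier-based methods describe the trajectories of a control system by finitely many coefficients. Path constraints must still hold at every instant, so the resulting optimisation problem is semi-infinite. Enforcing them on a fixed grid, as in [2, 3], allows violations between the samples.

Two families of adaptive methods address this difficulty. Exchange methods search for a most violated constraint and add it to the grid [4, 5]. Mitsos [6] combined them with a restriction of the right-hand side to reach feasible points in finitely many steps, and Schmid and Poursanidis [7] developed this approach for convex problems on compact domains. Subdivision methods, such as that of Floudas and Stein [8], instead bound the constraints over whole subintervals.

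The algorithm of Moretti, Zaccarian and Blanchini [1] combines subdivision with a restriction by a factor α < 1. Their main result, stated in [1, Propositions 5–8], has three parts.

1. The output satisfies the constraints at all times.
2. The optimal bandlimited cost lies between the optimal cost of the unrestricted problem on the final grid and the cost of the output. The cost of the output tends to it as α → 1.
3. The algorithm terminates if its iterates are bounded. When the restricted constraints are feasible, this holds for a strictly convex cost or with box constraints on the coefficients.

In this paper, we prove these three parts as Propositions 1, 2 and 3, by a shorter route.

The convergence proof in [1] introduces a further family of semi-infinite problems and relies on the continuity of their optimal cost in α, which is stated without proof. A continuity result of this kind is proved in [7, Proposition 2.4], under compactness and strict feasibility. We need neither the family nor the continuity result. We compare the two finite problems on the final grid, using a strictly feasible point that any one output of the algorithm supplies.

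Termination is argued in [1] by contradiction, from the shrinking of the rejected intervals along an infinite run. That shrinking needs an argument of its own, since an interval accepted at one iteration may be rejected at the next. We count the inserted samples directly.

The tools are all known. Expanding a constraint about its interior maximiser is the idea of [1, Proposition 5]. Mixing with a strictly feasible point is standard, and is applied in [7] to the semi-infinite problems. Counting separated points is familiar from cutting-set methods [5], where the points are the iterates rather than the time samples. Our contribution is the shorter argument and the explicit bounds it gives for the algorithm of [1].

Sect. 2 states the problem, and Sect. 3 contains the whole proof. Sect. 4 evaluates the gap bound on the two case studies of [1], and Sect. 5 concludes.

## 2 Bandlimited linear quadratic periodic optimisation

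Consider the $T$-periodic steady state of $\dot x=Ax+B(u+d)$, with $A$ Hurwitz. The cost is $\int_0^T(x^\top Px+u^\top Qu)\,dt$, with $P,Q\succeq0$. The constraints are $A_xx+A_uu+g\le b$, where $b\in\mathbb R^l$ has positive entries.

Let $u$, $d$ and $g$ be trigonometric polynomials of degree at most $n$ with fundamental frequency $\omega_0=2\pi/T$, and let $\mathbf u\in\mathbb R^N$ collect the coefficients of $u$. The steady state is a polynomial of the same kind, with coefficients affine in $\mathbf u$. Up to an additive constant and a positive factor, the cost is therefore

$$\hat J(\mathbf u)=\tfrac12\mathbf u^\top H\mathbf u+\mathbf u^\top f,\qquad H\succeq0 .$$

The left-hand side $h(\mathbf u,t)$ of the constraints has components

$$h_i(\mathbf u,t)=c_{i0}(\mathbf u)+\sum_{k=1}^n\big(c_{ik}(\mathbf u)\cos k\omega_0t+s_{ik}(\mathbf u)\sin k\omega_0t\big),\tag{1}$$

where all $c_{ik}$ and $s_{ik}$ are affine. Sect. 3 uses nothing else about the system.

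**Problem 1** *Periodic optimisation with continuous-time constraints* [1, Problem 2]:

$$J^*=\inf\{\hat J(\mathbf u):\ h(\mathbf u,t)\le b\ \ \forall t\in[0,T]\}.$$

Define the *level* of a point as

$$\beta(\mathbf u)=\max_{i}\max_{t\in[0,T]}h_i(\mathbf u,t)/b_i .$$

Then $\mathbf u$ is feasible exactly when $\beta(\mathbf u)\le1$. We call it *strictly feasible* when $\beta(\mathbf u)<1$.

**Problem 2** *Periodic optimisation with sampled, α-restricted constraints* [1, Problem 3]:

$$(P_\alpha)\qquad \min_{\mathbf u\in\mathcal U}\hat J(\mathbf u)\quad\text{subject to}\quad h(\mathbf u,t)\le\alpha b\quad\forall t\in\mathfrak T .$$

Here $0<\alpha\le1$, and the *grid* $\mathfrak T\subset[0,T]$ is a finite set containing $0$ and $T$. The set $\mathcal U$ is either $\mathbb R^N$ or, in the variant [1, Eq. (49)], a compact box containing the feasible set of Problem 1.

## 3 Analysis of the problem with sampled constraints

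### 3.1 Behaviour of the constraints between two samples

Fix $\mathbf u$ and omit it from the notation. Differentiating (1) gives

$$|\dot h_i|\le F_i:=\omega_0\sum_{k=1}^nk\sqrt{c_{ik}^2+s_{ik}^2},\qquad|\ddot h_i|\le L_i:=\omega_0^2\sum_{k=1}^nk^2\sqrt{c_{ik}^2+s_{ik}^2}.\tag{2}$$

Set $\varphi_i(r)=\min\{F_ir,\ L_ir^2/2\}$. Consider an interval of length $\Delta$ between consecutive samples, and let $m_i\le M_i$ be the values of $h_i$ at its endpoints. The four tests in [1, Eq. (41)] combine into one, since at least one of them holds exactly when

$$\min\{m_i+\varphi_i(\Delta),\ M_i+\varphi_i(\Delta/2)\}\le b_i .\tag{3}$$

The interval is *accepted* if (3) holds for every $i$, and *rejected* otherwise.

**Proposition 1** *If (3) holds, the maximum of $h_i$ on the interval either equals $M_i$ or is smaller than $b_i$. In particular, if $\mathbf u$ is feasible for $(P_\alpha)$ with $\alpha<1$ and all intervals are accepted, then $\mathbf u$ is strictly feasible for Problem 1.*

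To prove Proposition 1, suppose that the maximum exceeds $M_i$. Then $h_i$ is not constant, and the maximum is attained at an interior point $\tau$, where $\dot h_i(\tau)=0$. Both $\dot h_i$ and $\ddot h_i$ are non-constant trigonometric polynomials, so the bounds (2) are strict except at finitely many points. Integrating the first bound once and the second twice, starting from $\tau$, gives

$$h_i(\tau)<h_i(s)+\varphi_i(|s-\tau|)\qquad\text{for } s\ne\tau .$$

Take for $s$ first the endpoint with the lower value, and then the endpoint nearer to $\tau$. This shows that $h_i(\tau)$ is smaller than both terms in (3), hence smaller than $b_i$. The second statement follows because $M_i\le\alpha b_i<b_i$. ∎

### 3.2 The algorithm and the cost of its output

> **Algorithm 1** (Moretti, Zaccarian and Blanchini [1])
>
> **Input:** $\alpha\in(0,1)$ and an initial grid. For $j=1,2,\dots$:
>
> 1. Choose a minimiser $\mathbf u_j$ of $(P_\alpha)$ on the current grid.
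> 2. Apply test (3), with $\mathbf u=\mathbf u_j$, to every interval.
> 3. If all intervals are accepted, return $\mathbf u_\alpha:=\mathbf u_j$ and the current grid $\mathfrak T_\alpha$. Otherwise, add the midpoints of the rejected intervals to the grid.

A run *terminates* if it returns at step 3. For such a run, we write $\overline J_\alpha=\hat J(\mathbf u_\alpha)$, and we denote by $\underline J_\alpha$ the infimum of $(P_1)$ on $\mathfrak T_\alpha$. The initial grid and the choice of minimisers are arbitrary and may vary with α.

**Proposition 2** *Every terminated run satisfies*

$$\underline J_\alpha\le J^*\le\overline J_\alpha .\tag{4}$$

*Moreover, for every point $\mathbf u^\circ$ of level $\beta<\alpha$,*

$$\overline J_\alpha-\underline J_\alpha\le\frac{1-\alpha}{\alpha-\beta}\,\big(\hat J(\mathbf u^\circ)-\overline J_\alpha\big).\tag{5}$$

*Along any sequence of terminated runs with $\alpha\to1$, both $\underline J_\alpha$ and $\overline J_\alpha$ tend to $J^*$.*

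Inequalities (4) hold because $(P_1)$ is a relaxation of Problem 1, and $\mathbf u_\alpha$ is feasible for Problem 1 by Proposition 1.

To prove (5), define $\theta\in(0,1)$ by $\alpha=(1-\theta)+\theta\beta$, and let $\mathbf v$ be feasible for $(P_1)$ on $\mathfrak T_\alpha$. Both $\mathbf v$ and $\mathbf u^\circ$ lie in the convex set $\mathcal U$, and $h$ is affine in $\mathbf u$. Hence $(1-\theta)\mathbf v+\theta\mathbf u^\circ$ is feasible for $(P_\alpha)$ on $\mathfrak T_\alpha$. Minimality of $\mathbf u_\alpha$ and convexity of $\hat J$ give

$$\overline J_\alpha\le(1-\theta)\hat J(\mathbf v)+\theta\hat J(\mathbf u^\circ).$$

Taking the infimum over $\mathbf v$ and rearranging yields (5), since $\theta/(1-\theta)=(1-\alpha)/(\alpha-\beta)$. In particular, $\underline J_\alpha$ and $J^*$ are finite.

For the limit, fix as $\mathbf u^\circ$ the output of the first run in the sequence. Its level $\beta$ is below $1$ by Proposition 1, so (5) applies once $\alpha>\beta$. As $\overline J_\alpha\ge J^*$, the gap in (4) is at most $\frac{1-\alpha}{\alpha-\beta}\big(\hat J(\mathbf u^\circ)-J^*\big)$, which tends to zero. ∎

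### 3.3 Number of iterations

Each $L_i$ is continuous in $\mathbf u$. If the iterates of a run are bounded, there is therefore a constant $\Lambda>0$ with $L_i(\mathbf u_j)\le\Lambda b_i$ for all $i$ and $j$.

**Proposition 3** *Suppose that the minimisers required in step 1 exist and that the iterates are bounded. Then Algorithm 1 terminates. It inserts at most*

$$K=T\sqrt{\frac{\Lambda}{2(1-\alpha)}}\tag{6}$$

*samples and performs at most $K+1$ iterations.*

To prove Proposition 3, note that a rejected interval violates (3) for some $i$, so that

$$b_i<M_i+\varphi_i(\Delta/2)\le\alpha b_i+\tfrac12\Lambda b_i(\Delta/2)^2 .$$

This means that $\Delta/2>T/K$. Each inserted midpoint is thus farther than $T/K$ from every other sample of the updated grid. Samples are never removed, so $0$ and the inserted samples are pairwise more than $T/K$ apart. At most $K$ inserted samples therefore fit in $[0,T]$, and every iteration but the last inserts at least one. ∎

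The two scenarios considered in [1] meet the hypothesis of Proposition 3 for the same reason. Assume that $H\succ0$ or that $\mathcal U$ is a box. Let $\mathbf u^\circ$ be strictly feasible, and let $\alpha\in(0,1)$ satisfy $\alpha\ge\beta(\mathbf u^\circ)$. Then $\mathbf u^\circ$ is feasible for $(P_\alpha)$ on every grid, so each minimisation can be confined to the compact set

$$\{\mathbf u\in\mathcal U:\ \hat J(\mathbf u)\le\hat J(\mathbf u^\circ)\}.$$

The minimisers therefore exist and lie in this set. Appendix A relates the existence of $\mathbf u^\circ$ to the non-empty interior assumed in [1].

This set does not depend on α, so one constant Λ serves for all such α. In both scenarios, (5) and (6) then show that a gap of at most ε is reached with $O(\varepsilon^{-1/2})$ inserted samples as $\varepsilon\to0$, by taking $1-\alpha$ to be a suitable constant multiple of ε.

## 4 Case studies

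In both case studies of [1] there is a point with $\beta(\mathbf u^\circ)=0$ and $\hat J(\mathbf u^\circ)=0$. For every terminated run, (4) and (5) then give

$$\overline J_\alpha-\underline J_\alpha\le\frac{1-\alpha}{\alpha}\,|\overline J_\alpha|,\qquad\overline J_\alpha\le\alpha J^* .\tag{7}$$

With $\alpha=0.99$, the value used in [1], the relative gap is at most $1/99\approx1.01\%$, whatever the physical parameters and the number of harmonics.

### 4.1 Energy harvester with bounded displacement

The plant is $\mu\ddot z+c\dot z+\kappa z=u+e$, with positive coefficients, a bandlimited excitation $e$ and the single constraint $|z|\le\bar z$. The cost $\hat J$ is a negative multiple of the harvested energy $-\int_0^Tu\dot z\,dt$.

The input $u^\circ=-e$ keeps the mass at $z=0$, so its level and its cost are zero. By (7), the output of the algorithm harvests at least the fraction α of the largest energy attainable with the given harmonics. The relative gap reported in [1] is $0.7\%$.

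### 4.2 Inverter with bounded input voltage

The only constraint is $|u|\le\bar u$, so $\mathbf u^\circ=0$ has level zero. Since $\hat J(0)=0$, the bounds (7) apply. The relative gap reported in [1] is $0.2\%$.

## 5 Conclusions

We derived the main result of [1] from three elementary facts. A point accepted on every interval is strictly feasible. Mixing with one strictly feasible point bounds the gap between the two problems on the final grid. For bounded iterates, the inserted samples stay a fixed distance apart. The argument uses no continuity theorem for optimal costs and no minimiser of a semi-infinite problem. It also shows that the lower bound in (4) converges, so that a tolerance on the computed gap is a valid stopping rule when α is increased.

## Appendix A Interior points and strict feasibility

In [1], the feasible set of Problem 1 is taken to have an interior point $\mathbf u^\circ$. We show that this point is strictly feasible once the constraints that do not involve $\mathbf u$ are deleted. Such constraints hold at $\mathbf u^\circ$, hence everywhere, so deleting them leaves Problem 1 unchanged.

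Write $h_i(\mathbf u,t)=a_i(t)^\top\mathbf u+h_i(0,t)$. Let $R_t$ be the invertible matrix that maps the coefficients of $u(\cdot)$ to those of $u(\cdot+t)$. Time invariance of the plant gives $a_i(t)^\top=a_i(0)^\top R_t$. A constraint that involves $\mathbf u$ therefore has $a_i(t)\ne0$ for every $t$. If $h_i(\mathbf u^\circ,t)=b_i$ for some $t$, then $\mathbf u^\circ+\eta\,a_i(t)$ is infeasible for all $\eta>0$, which is impossible at an interior point. Hence $\beta(\mathbf u^\circ)<1$.

The deletion is needed only if a constraint independent of $\mathbf u$ touches its bound. If such a constraint is kept, no point is strictly feasible, and by Proposition 1 no run of Algorithm 1 can return an output.
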